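# A Short Proof of the Target-UCB Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Target-UCB is a bandit algorithm that scales its exploration bonus according to the observed actions of another policy, called the target. Durand, Lupu and Precup (2018) bounded its regret on two actions by an analysis with eight cases. We give a proof with two cases, based on one application of $\sqrt{x+y}\le\sqrt x+\sqrt y$. It yields all three of their logarithmic bounds with the same leading constants, a smaller additive constant and a weaker assumption. Their theorem also asserts that, in two regimes, the learner's expected regret is at most the target's, with no additive term. We show that this assertion is false for every admissible value of the algorithm's parameter, and we prove it with an additive term included.

## 1. Introduction

In observational learning, an agent sees what another agent does but not what it earns. Durand et al. (2018) studied this situation in stochastic bandits and proposed Target-UCB, a variant of the Upper Confidence Bound (UCB) algorithm of Auer et al. (2002). It gives a bonus only to actions that the learner has tried less often than the target. Their main result, Theorem 2, bounds the regret logarithmically, with constants that depend on the target. The work was continued by Lupu et al. (2019), but all comparisons below are with the 2018 text. In a related model, Jung et al. (2018) showed that an observer can obtain constant regret by copying the most frequent action of a UCB player.

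The difficulty with Target-UCB is that its index need not be an upper confidence bound, since the bonus of the optimal action can vanish. Durand et al. (2018), who credit ideas from Auer et al. (2002) and Baransi et al. (2014), deal with this by comparing the four play counts and their ratios in eight cases.

This note replaces those comparisons with one observation: the bonus that the learner gives up is at most the confidence radius evaluated at the *target's* count. The learner's count of optimal plays then drops out of the analysis. We retain the concentration and counting argument of Auer et al. (2002). From Durand et al. (2018) we retain the confidence radius and the distinction between doing better and doing worse than the target. The only external result needed for the upper bound is Hoeffding's inequality.

We do not prove the original statement verbatim, because one of its clauses is false. Section 3.2 identifies and corrects that clause, and Section 4 gives a counterexample to it.

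## 2. Problem setting

There are two actions, $\star$ and $a$. The learner's $j$-th play of action $i$ returns $X_{i,j}$, where $X_{i,1},X_{i,2},\dots$ are i.i.d. in $[0,1]$ with mean $\mu_i$. The gap is $\Delta:=\mu_\star-\mu_a>0$. If $a_t$ is the action played in episode $t$, the (pseudo-)regret is

$$R(T):=\Delta\sum_{t=1}^T\mathbb I\{a_t=a\}.$$

Let $N_{i,t}$ be the number of times the learner plays $i$ before episode $t$, and let $m_{i,t}$ be the average reward from those plays. The target's count, which the learner observes, is $\tilde N_{i,t}$. We require only that it be nonnegative and nondecreasing in $t$. It may be random, depend on the learner's past, or be an average over several agents.

## 3. Algorithm

Fix $C>3/2$ and write $x_+:=\max\{x,0\}$. In episodes 1 and 2, Target-UCB tries both actions. In each episode $t\ge3$ it plays an action maximizing the index $m_{i,t}+b_{i,t}$, where

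$$b_{i,t}:=\sqrt{\frac{C\ln t}{N_{i,t}}}\sqrt{\left(\frac{\tilde N_{i,t}-N_{i,t}}{\tilde N_{i,t}}\right)_{+}}=\sqrt{C\ln t\left(\frac1{N_{i,t}}-\frac1{\tilde N_{i,t}}\right)_{+}}. \tag{1}$$

Ties are broken arbitrarily, and $b_{i,t}=0$ if $\tilde N_{i,t}=0$.

### 3.1 Intuition

The second form in Eq. 1 shows that the squared bonus is the positive part of a difference between two squared UCB radii, one at the learner's count and one at the target's. The index of $\star$ is therefore an upper confidence bound up to an error of order $\sqrt{\ln t/\tilde N_{\star,t}}$. This error depends only on the target, so an assumption on the target controls it directly.

### 3.2 Regret upper-bound

**Assumption 1.** There are constants $\alpha\in(0,1]$ and $c\ge0$ such that, almost surely, for all $t>c$,

$$\tilde N_{\star,t}\ge\frac{6\ln t}{\Delta^2}\qquad\text{and}\qquad(1-\alpha)\tilde N_{\star,t}\ge\alpha\tilde N_{a,t}.$$

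**Remark 1.** This is implied by Assumption 1 of Durand et al. (2018), whose first condition carries a further factor $C/(C-3/2)>1$.

Set

$$L:=\frac{\ln T}{\Delta^2},\qquad K:=\left(\sqrt{\frac32}+\sqrt C+\sqrt{\frac32\cdot\frac{1-\alpha}{\alpha}}\right)^2,\qquad \ell:=\max\Big\{6L,\ \min\{\tilde N_{a,T},\,KL\}\Big\}.$$

Since $C>3/2$, we have $K>6$. Thus $\ell$ is the target's count $\tilde N_{a,T}$ clipped to the interval $[6L,KL]$.

**Theorem 2.** *Under Assumption 1, Target-UCB satisfies, for every $T\ge1$,*

$$\mathbb E[R(T)]\le\Delta(c+2)+\Delta\,\mathbb E[\ell]. \tag{2}$$

*In particular:*

*(i) If $\tilde N_{a,T}<6L$, then*

$$\mathbb E[R(T)]\le\Delta(c+2)+\frac{6\ln T}{\Delta}.$$

*(ii) If $\tilde N_{a,T}\ge6L$, and either $\tilde N_{a,T}\le(\sqrt6+\sqrt C)^2L$ or $\alpha\ge1/2$, then*

$$\mathbb E[R(T)]\le\Delta(c+2)+\min\left\{\Delta\,\mathbb E[\tilde N_{a,T}],\ \frac{(\sqrt6+\sqrt C)^2\ln T}{\Delta}\right\}.$$

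*(iii) If $\tilde N_{a,T}\ge6L$, then for any $\alpha$,*

$$\mathbb E[R(T)]\le\Delta(c+2)+\min\left\{\Delta\,\mathbb E[\tilde N_{a,T}],\ \frac{K\ln T}{\Delta}\right\}.$$

For a random target, the conditions in (i)–(iii) are understood to hold almost surely. Eq. 2 also covers targets whose regime varies from run to run.

These are the three regimes of Theorem 2 in Durand et al. (2018), with two differences. First, the additive term is $\Delta(c+2)$ rather than $\Delta(c+\pi^2/3)$. Second, in (ii) and (iii) they attach the additive term only to the second entry of the minimum, and so also claim that $\mathbb E[R(T)]\le\Delta\,\mathbb E[\tilde N_{a,T}]$. Proposition 4 refutes that claim.

### 3.3 Proof

**Definition 3.** Let $w_t(x):=\sqrt{3\ln t/(2x)}$. An episode $t\ge3$ is *good* if

$$m_{a,t}\le\mu_a+w_t(N_{a,t})\qquad\text{and}\qquad m_{\star,t}\ge\mu_\star-w_t(N_{\star,t}),$$

and *bad* otherwise.

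**Bad episodes.** Hoeffding's (1963) inequality states that an average of $j$ i.i.d. variables in $[0,1]$ exceeds its mean by more than $\varepsilon$ with probability at most $e^{-2j\varepsilon^2}$, and likewise for deviations below the mean. For $\varepsilon=w_t(j)$ this bound equals $t^{-3}$. A union bound over the two actions and the possible counts $j<t$ shows that episode $t$ is bad with probability at most $2t^{-2}$. The expected number of bad episodes is therefore at most $\sum_{t\ge3}2t^{-2}\le1$.

**Good episodes.** Suppose that $a$ is played in a good episode $t$ with $c<t\le T$. We show that $N_{a,t}\le\ell$, omitting the subscript $t$ for readability.

By Eq. 1 and $C>3/2$, we have $w(N_\star)^2\le b_\star^2+w(\tilde N_\star)^2$, and hence

$$w(N_\star)\le b_\star+w(\tilde N_\star). \tag{3}$$

Since the episode is good and $a$ maximizes the index,

$$\mu_\star-w(\tilde N_\star)\ \le\ m_\star+b_\star\ \le\ m_a+b_a\ \le\ \mu_a+w(N_a)+b_a,$$

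that is,

$$\Delta\le w(N_a)+b_a+w(\tilde N_\star). \tag{4}$$

- If $N_a\ge\tilde N_a$, then $b_a=0$. The first condition of Assumption 1 gives $w(\tilde N_\star)\le\Delta/2$. Eq. 4 then gives $w(N_a)\ge\Delta/2$, so $N_a\le6L$.
- If $N_a<\tilde N_a$, the second condition gives $w(\tilde N_\star)\le\sqrt{(1-\alpha)/\alpha}\;w(N_a)$. Also $b_a\le\sqrt{C\ln t/N_a}$. Eq. 4 then gives $\Delta\le\sqrt{K\ln t/N_a}$, so $N_a\le\min\{\tilde N_{a,T},KL\}$.

**Counting.** At most $c$ plays of $a$ occur in episodes $t\le c$, and in expectation at most one occurs in a bad episode. Every other play of $a$ up to time $T$, including the initial one, has $N_{a,t}\le\ell$. Distinct plays of $a$ have distinct values of the nonnegative integer $N_{a,t}$, so there are at most $\ell+1$ such plays. This proves Eq. 2.

In (i), $\ell=6L$. In (ii) and (iii), $\ell=\min\{\tilde N_{a,T},KL\}$, which gives (iii). It also gives (ii), because $\alpha\ge1/2$ implies $K\le(\sqrt6+\sqrt C)^2$. ∎

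## 4. Target policy

The proof of Theorem 2 is complete. This section explains why the comparison with the target needs an additive term, and how large that term can be.

### 4.1 A target that starts badly

Consider the deterministic target that plays $\star$ once, then plays $a$ for $n$ episodes, and then plays $\star$ forever. The learner tends to follow it onto $a$ and may be slow to follow it back.

**Proposition 4.** *Fix $C>3/2$ and $\alpha\in(0,1)$. For an integer $k>4$, let*

$$\Delta=k^{-1/2},\qquad T=k^2,\qquad n=\lceil k\ln^2k\rceil.$$

*Let $a$ always pay $1/2$, and let $\star$ pay Bernoulli$(1/2+\Delta)$ rewards. For all large $k$, the target above satisfies Assumption 1 with some $c<T$, even with the extra factor of Remark 1, and $\tilde N_{a,T}=n>(\sqrt6+\sqrt C)^2L$. Moreover, there is a constant $\gamma>0$, depending only on $C$, such that for all large $k$,*

$$\mathbb E[R(T)]-\Delta\tilde N_{a,T}\ \ge\ \frac{\gamma}{\Delta\ln T}=\frac{\gamma\sqrt k}{2\ln k}.$$

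The proof is in Appendix A. Taking $\alpha>1/2$ places the example in the second regime of the original theorem, and taking $\alpha<1/2$ places it in the third. The claim $\mathbb E[R(T)]\le\Delta\,\mathbb E[\tilde N_{a,T}]$ therefore fails in both, and adding an absolute constant would not repair it.

### 4.2 One play per episode

Suppose that $\tilde N_{\star,t}+\tilde N_{a,t}=t-1$, as for a single agent or an average of neighbours. For such targets, the excess in Proposition 4 is the largest possible up to a factor of order $\ln^2T$. Indeed, even without Assumption 1,

$$\mathbb E[R(T)]\le\Delta\,\mathbb E[\tilde N_{a,T}]+2\Delta+\frac{6\ln T}{\Delta}.$$

To see this, suppose that $a$ is played in a good episode $t\le T$ with $N_{a,t}\ge\tilde N_{a,t}$. If $\tilde N_{\star,t}\ge6\ln t/\Delta^2$, the first case of Section 3.3 gives $N_{a,t}\le6L$. Otherwise $N_{a,t}\le t-1<\tilde N_{a,t}+6L$. Hence every play of $a$ in a good episode $t\le T$ has $N_{a,t}\le\tilde N_{a,T}+6L$. The counting step now applies with this value in place of $\ell$ and with $c=0$.

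## 5. Conclusion and future work

Eq. 3 reduces the analysis of Target-UCB to the usual UCB argument with one error term, which the target controls. The three regimes of the regret bound all follow from clipping the target's count to an interval. It remains to close the logarithmic gap between Sections 4.1 and 4.2, which would determine how much more regret Target-UCB can incur than its target.

## Appendix A. Proof of Proposition 4

Throughout, $k$ is large. For $2\le t\le n+2$ we have $\tilde N_{\star,t}=1$. For $t\ge n+2$ we have $\tilde N_{a,t}=n$ and $\tilde N_{\star,t}=t-1-n$. Since $k\ln n=o(n)$, Assumption 1 holds, with any fixed extra factor, for some $c=O(n)=o(T)$. Also $L=2k\ln k=o(n)$. This verifies the claims about the target.

Let $p=1/2+\Delta$ and $q=1/2-\Delta$, and consider the random walk $S_j:=\sum_{s=1}^j(2X_{\star,s}-1)$. The first $j$ rewards of $\star$ have average $1/2+S_j/(2j)$. The index of $a$ is always at least $1/2$.

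### A.1 Plays saved while the target is wrong

Let $\sigma:=\inf\{j:S_j=-1\}$. In episodes $3,\dots,n$, action $\star$ has no bonus, so its index is below $1/2$ once it has been played $\sigma$ times. It is therefore played at most $\min\{\sigma,n\}$ times in the first $n$ episodes, and

$$N_{a,T}\ge n-\min\{\sigma,n\}. \tag{5}$$

We bound $\sigma$ by the classical gambler's ruin computation. Let $\mathbb P'$ be the law of the walk with $p$ and $q$ exchanged. Optional stopping of the $\mathbb P'$-martingale $S_j+2\Delta j$ gives

$$2\Delta\,\mathbb E'[\min\{\sigma,j\}]=-\mathbb E'[S_{\min\{\sigma,j\}}]\le1\quad\text{for all }j.$$

Thus $\mathbb E'[\sigma]\le1/(2\Delta)$, and in particular $\sigma$ is finite $\mathbb P'$-almost surely.

A path ending at $-1$ has one more down-step than up-steps, so $\mathbb P(\sigma=j)=(q/p)\,\mathbb P'(\sigma=j)$ for finite $j$. Hence $\mathbb P(\sigma=\infty)=1-q/p\le4\Delta$ and $\mathbb E[\sigma\,\mathbb I\{\sigma<\infty\}]\le1/(2\Delta)$. It follows that

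$$\mathbb E[\min\{\sigma,n\}]\le4\Delta n+\frac1{2\Delta}. \tag{6}$$

### A.2 Plays lost after the target switches

Let $F:=\{S_k\le-2\sqrt k\}$. The sum $S_k$ has bounded independent steps, mean $2\sqrt k$ and variance $4pqk\sim k$. By the central limit theorem for triangular arrays, $\mathbb P(F)\to\Phi(-4)>0$, where $\Phi$ is the standard normal distribution function.

We claim that on $F$ there is an episode $3\le t\le T$ with

$$\tilde N_{\star,t}-N_{\star,t}\ge d:=\frac{k}{C\ln T}.$$

If $N_{\star,T}\le k$, take $t=T$, since $\tilde N_{\star,T}\ge2k$ and $d\le k$. Otherwise, let $t$ be the episode of the learner's $(k+1)$-th play of $\star$. Then $N_{\star,t}=k$ and $m_{\star,t}\le1/2-\Delta$, so choosing $\star$ requires $b_{\star,t}\ge\Delta$. This forces $\tilde N_{\star,t}>k$ and

$$\frac1k\le b_{\star,t}^2\le C\ln T\cdot\frac{\tilde N_{\star,t}-k}{k^2},$$

which proves the claim.

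In that episode $\tilde N_{\star,t}>N_{\star,t}\ge1$, so the target has already switched back and $\tilde N_{a,t}=n$. Both agents have made $t-1$ plays. Therefore, on $F$,

$$N_{a,T}-n\ \ge\ N_{a,t}-\tilde N_{a,t}\ =\ \tilde N_{\star,t}-N_{\star,t}\ \ge\ d. \tag{7}$$

### A.3 Combining the two estimates

Eqs. 5 and 7 give $N_{a,T}-n\ge d\,\mathbb I\{F\}-\min\{\sigma,n\}$. Using $R(T)\ge\Delta N_{a,T}$ and Eq. 6,

$$\mathbb E[R(T)]-\Delta n\ \ge\ \frac{\mathbb P(F)}{C\Delta\ln T}-\frac{4n}{k}-\frac12.$$

The first term has order $\sqrt k/\ln k$, while the others are $O(\ln^2k)$. The proposition follows with $\gamma=\Phi(-4)/(2C)$. ∎
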